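\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\begin{flushleft}
{\Large\textbf{An Elementary Proof that Tropical Projection and Embedding Wasserstein Distances Coincide}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Probability measures on tropical projective tori of different dimensions can be compared by projecting one measure down or by lifting the other one up. Talbut, Tramontano, Cao, Drton and Monod proved that, when the maps used are the tropical matrices known as simple projections, the two resulting $p$-Wasserstein distances are equal and finite for $1\le p<\infty$ and measures with finite $p$th moments. We give a short, self-contained proof of their theorem. It rests on one identity: a simple projection $M$ satisfies $M(x+Lu)=Mx+u$, where $L$ is a linear isometric embedding that repeats coordinates. The proof needs no product decomposition of the torus, no gluing lemma, no disintegration and no optimal coupling. The equality, with infinite values allowed, also holds for $p=\infty$ and without moment assumptions.

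\paragraph{Keywords:} Couplings; simple projection; tropical projective torus; Wasserstein distance.

\section{Introduction}\label{sec:intro}

A Wasserstein distance compares two probability measures on one metric space, but data often come from spaces of different dimensions. Phylogenetic trees are an example. A tree with $N$ leaves gives a point of a tropical projective torus whose dimension depends on $N$ \citep{speyer}, so optimal transport on a single torus \citep{lee} cannot compare samples of trees with different numbers of leaves.

For Euclidean spaces, \citet{cai} defined two distances across dimensions, one by projecting and one by embedding, and showed that they agree. \citet[Theorem~22]{talbut} established the tropical counterpart, with \emph{simple projections} in place of orthogonal ones. Their proof, the only one we know in the literature, has a geometric part and a measure-theoretic part. The first constructs a homeomorphism from the larger torus to the product of the smaller torus with a fibre, and proves two-sided metric estimates for it. The second applies the gluing lemma to an optimal coupling and carries the result back through the homeomorphism.

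In this note we shorten the first part to one identity and the second to conditioning on events of positive probability. To move the image of a point $x$ to a target $y$, we add to each coordinate of $x$ the displacement required in the row that reads that coordinate. The tropical norm does not notice repeated coordinates, so this move has length exactly $\|y-Mx\|_\tr$. We then apply the move to a random pair, which we obtain by matching mass within the cells of a fine partition. Apart from basic measure theory, the only result used without proof is Minkowski's inequality.

The ingredients have precedents. Our formula for the move has the same shape as the Euclidean one of \citet{cai}, and it agrees with the lift obtained from the homeomorphism of \citet{talbut} whenever every column of $M$ has a real entry. The principle that distance-preserving lifts of points give cost-preserving lifts of couplings is known: see \citet{galaz} for quotients by isometric group actions, and \citet[Theorem~5.5]{perrone} for a general version based on conditional distributions. Countable approximation as a way around disintegration appears in \citet{clement}, and our cell-by-cell coupling is a one-sided form of the block approximation of \citet{carlier}. What we contribute is the direct argument, in which a single linear map treats every simple projection and none of this general theory is invoked.

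The note is organised as follows. Section~\ref{sec:background} gives the definitions. The whole proof consists of the two lemmas of Section~\ref{sec:tools} and the argument of Section~\ref{sec:equality}. Section~\ref{sec:scope} examines its scope, and Section~\ref{sec:discussion} compares it with the original.

\section{Background and Preliminaries}\label{sec:background}

\emph{Notation.} We write $[n]=\{1,\dots,n\}$ and $\one=(1,\dots,1)$. The signs $+$ and $-$ have their classical meaning. Measures are Borel, $P(\Omega)$ is the set of probability measures on $\Omega$, and $M_*\nu$ is the push-forward of $\nu$ by $M$. We fix integers $1\le m\le n$.

\subsection{Tropical Tori and Tropical Matrices}

\begin{definition}[Tropical projective torus]
The \emph{tropical projective torus} is the vector space $\T_n=\R^n/\R\one$ with the norm
\[
\|x\|_\tr=\max_j x_j-\min_j x_j .
\]
The \emph{tropical metric} is $d_\tr(x,x')=\|x-x'\|_\tr$.
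\end{definition}

\begin{definition}[Tropical matrix, Simple projection]
A \emph{tropical matrix} is a matrix $M\in(\R\cup\{-\infty\})^{m\times n}$ in which every row has a real entry. It acts on $x\in\R^n$ by
\[
(Mx)_i=\max_{j\in[n]}\,(M_{ij}+x_j).
\]
Since $M(x+c\one)=Mx+c\one$, this defines a map $M:\T_n\to\T_m$. We call $M$ a \emph{simple projection} if no column has more than one real entry, and write $\mathcal M_\tr$ for the set of $m\times n$ simple projections.
\end{definition}

This is the definition of \citet{talbut}, except that we also allow $m=n$.

\subsection{Wasserstein Distances Within and Across Dimensions}

Let $p\in[1,\infty]$. For a random point $U$ of a torus, let $\|U\|_p\in[0,\infty]$ be the $L^p$ norm of the real random variable $\|U\|_\tr$. We write $P_p(\T_n)$ for the set of laws of random points $U$ of $\T_n$ with $\|U\|_p<\infty$.

\begin{definition}[Wasserstein distance]
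For probability measures $\alpha,\nu$ on the same torus,
\[
W_{\tr,p}(\alpha,\nu)=\inf\|U-V\|_p ,
\]
where the infimum is over all \emph{couplings}, that is, random pairs $(U,V)$ with $U\sim\alpha$ and $V\sim\nu$.
\end{definition}

\begin{definition}[Projection and embedding distances; \citealp{talbut}]
For $\mu\in P(\T_m)$ and $\nu\in P(\T_n)$,
\begin{align*}
W^-_{\tr,p}(\mu,\nu)&=\inf\{W_{\tr,p}(\mu,M_*\nu): M\in\mathcal M_\tr\},\\
W^+_{\tr,p}(\mu,\nu)&=\inf\{W_{\tr,p}(\alpha,\nu): M\in\mathcal M_\tr,\ \alpha\in P(\T_n),\ M_*\alpha=\mu\}.
\end{align*}
\end{definition}

\section{Two Tropical Tools}\label{sec:tools}

\subsection{Tropical Matrices Do Not Expand Distances}

The first lemma is Proposition~9 of \citet{talbut}. We prove it by the standard monotonicity argument \citep[cf.][]{crandall}.

\begin{lemma}\label{lem:lip}
For every tropical matrix $M$ and all $x,x'\in\T_n$, we have $\|Mx-Mx'\|_\tr\le\|x-x'\|_\tr$. In particular, $M$ is continuous.
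\end{lemma}

\begin{proof}
Choose representatives in $\R^n$, and let $a$ and $b$ be the least and greatest coordinates of $x-x'$. Then $x'+a\one\le x\le x'+b\one$ coordinatewise, so $Mx'+a\one\le Mx\le Mx'+b\one$. Thus all coordinates of $Mx-Mx'$ lie in $[a,b]$.
\end{proof}

\subsection{Simple Projections Lift Translations}

\begin{lemma}\label{lem:lift}
For every simple projection $M$ there is a linear map $L:\T_m\to\T_n$ such that, for all $x\in\T_n$ and $u\in\T_m$,
\[
\|Lu\|_\tr=\|u\|_\tr\qquad\text{and}\qquad M(x+Lu)=Mx+u .
\]
\end{lemma}

\begin{proof}
Let $\sigma(j)$ be the row containing the real entry of column $j$, with $\sigma(j)=1$ if there is no such entry. Set $(Lu)_j=u_{\sigma(j)}$. As $L\one=\one$, this defines a linear map of tori. Every row has a real entry, so $\sigma:[n]\to[m]$ is onto. Hence $Lu$ and $u$ have the same set of coordinate values, and so the same norm. Finally, $M_{ij}=-\infty$ unless $\sigma(j)=i$, so
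\[
\bigl(M(x+Lu)\bigr)_i=\max_j\,(M_{ij}+x_j+u_{\sigma(j)})=(Mx)_i+u_i . \qedhere
\]
\end{proof}

\section{Tropical Wasserstein Distances Across Dimensions}\label{sec:main}

\subsection{Equality of the Two Distances}\label{sec:equality}

\begin{theorem}\label{thm:main}
Let $p\in[1,\infty]$, $\mu\in P(\T_m)$ and $\nu\in P(\T_n)$. For every simple projection $M$,
\begin{equation}\label{eq:fixed}
\inf\{W_{\tr,p}(\alpha,\nu):\alpha\in P(\T_n),\ M_*\alpha=\mu\}=W_{\tr,p}(\mu,M_*\nu)
\end{equation}
in $[0,\infty]$. Consequently,
\[
W^+_{\tr,p}(\mu,\nu)=W^-_{\tr,p}(\mu,\nu).
\]
This common value is finite if $\mu\in P_p(\T_m)$ and $\nu\in P_p(\T_n)$.
\end{theorem}

\begin{proof}
Write $\beta=M_*\nu$. If $M_*\alpha=\mu$ and $(X',X)$ couples $\alpha$ and $\nu$, then $(MX',MX)$ couples $\mu$ and $\beta$, and $\|MX'-MX\|_p\le\|X'-X\|_p$ by Lemma~\ref{lem:lip}. This proves ``$\ge$'' in \eqref{eq:fixed}.

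For ``$\le$'', let $\pi$ be the law of any coupling of $\mu$ and $\beta$, and let $\epsilon>0$. Partition $\T_m$ into countably many Borel sets $A_k$ of diameter at most $\epsilon$, for instance small half-open cubes. Discard those with $\beta(A_k)=0$, and let $\nu_k$ be $\nu$ conditioned on the set $M^{-1}(A_k)$, which has $\nu$-measure $\beta(A_k)$. Draw $(Y,Z)$ from $\pi$ and then, if $Z\in A_k$, draw $X$ from $\nu_k$. In other words, $(X,Y,Z)$ has law
\[
\sum_k\nu_k\otimes\pi|_{\T_m\times A_k}.
\]
Then $X$ has law $\sum_k\beta(A_k)\nu_k=\nu$, and almost surely $MX$ and $Z$ lie in the same $A_k$. With $L$ as in Lemma~\ref{lem:lift}, put
\[
X'=X+L(Y-MX).
\]
That lemma gives, almost surely,
\[
MX'=Y\qquad\text{and}\qquad\|X'-X\|_\tr=\|Y-MX\|_\tr\le\|Y-Z\|_\tr+\epsilon .
\]
So the law $\alpha$ of $X'$ satisfies $M_*\alpha=\mu$ and, by Minkowski's inequality, $W_{\tr,p}(\alpha,\nu)\le\|Y-Z\|_p+\epsilon$. Since $\pi$ and $\epsilon$ were arbitrary, \eqref{eq:fixed} follows. Taking the infimum over $M$ gives $W^+_{\tr,p}=W^-_{\tr,p}$.

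For finiteness, use the simple projection $Mx=(x_1,\dots,x_m)$ and independent $Y\sim\mu$ and $X\sim\nu$. Then $W^-_{\tr,p}(\mu,\nu)\le\|Y-MX\|_p\le\|Y\|_p+\|X\|_p$, which is finite under the moment assumptions.
\end{proof}

For $p<\infty$ and measures with finite $p$th moments, the last two assertions are Theorem~22 of \citet{talbut}. Since \eqref{eq:fixed} holds one matrix at a time, we also recover their remark that the equality survives when $\mathcal M_\tr$ is replaced by any subset.

\subsection{Scope of the Argument}\label{sec:scope}

Nothing in this subsection is needed for Theorem~\ref{thm:main}.

\begin{remark}[The Euclidean case]
Let $\phi(x)=Vx+b$ be a map from $\R^n$ to $\R^m$ with $VV^{\mathsf T}=I$. Both lemmas hold for $\phi$ and the Euclidean norm, with $L=V^{\mathsf T}$. The proof of \eqref{eq:fixed} therefore applies unchanged, and gives the Wasserstein theorem of \citet[Theorem~II.2]{cai} without disintegration.
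\end{remark}

No other tropical matrix satisfies \eqref{eq:fixed} for all measures.

\begin{proposition}\label{prop:converse}
If a tropical matrix $M$ is not a simple projection, then there are Dirac measures $\mu$ and $\nu$ for which \eqref{eq:fixed} fails for every $p\in[1,\infty]$.
\end{proposition}

\begin{proof}
Let column $j$ have real entries in rows $r\ne s$, and let $x=te_j$, where $e_j$ is the $j$th standard basis vector and $t\ge1+M_{ik}-M_{ij}$ for $i\in\{r,s\}$ and all $k$. Any $x'$ with $\|x'-x\|_\tr<1$ has a representative with $x'_j=t$ and $x'_k<1$ for $k\ne j$. The maxima in rows $r$ and $s$ are then attained in column $j$, so
\[
(Mx')_r-(Mx')_s=M_{rj}-M_{sj}=(Mx)_r-(Mx)_s .
\]
Hence no such $x'$ is mapped to $y=Mx+\frac12e_r$. For $\mu=\delta_y$ and $\nu=\delta_x$, the left side of \eqref{eq:fixed} is therefore at least $1$ (with $\inf\emptyset=\infty$), whereas the right side is $\frac12$.
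\end{proof}

\section{Discussion}\label{sec:discussion}

The geometric part of the original proof \citep[Lemma~17 and Proposition~18]{talbut} defines a map $\T_n\to\T_m\times M^{-1}(0)$ and verifies that it is well defined, surjective, injective and bi-Lipschitz. Lemma~\ref{lem:lift} replaces all of this. One reason for the saving is the treatment of columns with no real entry. The original construction keeps those coordinates fixed, and uses a nonlinear normalisation by $\max_k(Mx)_k$ to make that meaningful on the quotient. Because $M$ never reads those coordinates, they may as well move with the first row, and the lift of a displacement becomes linear. The other reason is that a transport cost only compares a point with its own lift, so estimates between two arbitrary points of the product are never required.

In the measure-theoretic part, the theorem concerns an infimum, so an error of $\epsilon$ is harmless and a countable partition is enough. The gluing argument of \citet{talbut} does give one fact that is not part of their theorem and that our proof does not give: under their hypotheses, the infimum in \eqref{eq:fixed} is attained for each fixed $M$. To recover it, take $\pi$ optimal and use the gluing lemma \citep[Chapter~1]{villani} to choose $X\sim\nu$ with $MX=Z$ exactly. The same formula for $X'$ then produces a minimiser.

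\begin{thebibliography}{10}

\bibitem[Cai and Lim(2022)]{cai}
Cai, Y., and Lim, L.-H. (2022). Distances between probability distributions of different dimensions. \emph{IEEE Transactions on Information Theory}, 68, 4020--4031. arXiv:2011.00629.

\bibitem[Carlier et~al.(2017)]{carlier}
Carlier, G., Duval, V., Peyr\'e, G., and Schmitzer, B. (2017). Convergence of entropic schemes for optimal transport and gradient flows. \emph{SIAM Journal on Mathematical Analysis}, 49, 1385--1418. arXiv:1512.02783.

\bibitem[Cl\'ement and Desch(2008)]{clement}
Cl\'ement, P., and Desch, W. (2008). An elementary proof of the triangle inequality for the Wasserstein metric. \emph{Proceedings of the American Mathematical Society}, 136, 333--339.

\bibitem[Crandall and Tartar(1980)]{crandall}
Crandall, M.~G., and Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. \emph{Proceedings of the American Mathematical Society}, 78, 385--390.

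\bibitem[Galaz-Garc\'ia et~al.(2018)]{galaz}
Galaz-Garc\'ia, F., Kell, M., Mondino, A., and Sosa, G. (2018). On quotients of spaces with Ricci curvature bounded below. \emph{Journal of Functional Analysis}, 275, 1368--1446. arXiv:1704.05428.

\bibitem[Lee et~al.(2022)]{lee}
Lee, W., Li, W., Lin, B., and Monod, A. (2022). Tropical optimal transport and Wasserstein distances. \emph{Information Geometry}, 5, 247--287.

\bibitem[Perrone(2021)]{perrone}
Perrone, P. (2021). Lifting couplings in Wasserstein spaces. arXiv:2110.06591.

\bibitem[Speyer and Sturmfels(2004)]{speyer}
Speyer, D., and Sturmfels, B. (2004). The tropical Grassmannian. \emph{Advances in Geometry}, 4, 389--411.

\bibitem[Talbut et~al.(2023)]{talbut}
Talbut, R., Tramontano, D., Cao, Y., Drton, M., and Monod, A. (2023). Probability metrics for tropical spaces of different dimensions. arXiv:2307.02846. Statement numbers refer to the revised version.

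\bibitem[Villani(2009)]{villani}
Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

\end{thebibliography}

\end{document}
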